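# Every Aggregation Counts: The Sample Complexity of Diversify-Aggregate-Repeat Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversify-Aggregate-Repeat Training (DART) trains one copy of a network per augmentation and periodically averages the copies. We ask how much training data each aggregation saves. We answer this, up to logarithmic factors, in the patch model that was used to motivate the method. Consider $K$ features, noise of norm $\sigma$ and an activation of degree $q$, and let the augmented copies of an image have positively correlated noise. Any single gradient trajectory then needs $K\sigma^q$ samples, whatever its curriculum. Under Zipf's law, and with noise pre-activations of roughly unit size at initialization, DART with $R$ aggregations needs
$$K\sigma^{\,q-1+1/(1+(q-2)+\dots+(q-2)^{R-1})}$$
samples, and this many suffice. Thus one aggregation gains nothing, while every further one lowers the exponent. The limiting exponent is optimal among all procedures built from branching, reweighting and averaging. We also give the thresholds for arbitrary feature frequencies. If the augmented noise is independent, as the original analysis of DART assumes, we show that no such procedure improves on mixing the augmentations.

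## 1. Introduction

Several augmentations can be used together in two ways. Mixed Training (MT) puts all of them into the loss of one model. DART, proposed by Jain et al. [1], gives each augmentation its own branch, averages the weights of the branches, and restarts the branches from the average. Jain et al. report that DART is the more accurate of the two and that repeating the aggregation matters.

Their theory, set in the patch model of Shen et al. [2], estimates the time needed to learn a feature and the time needed to memorize noise. Its bound for features is the same for DART as for MT, and the advantage of DART is attributed to the averaging of independent noise. This leaves a basic question open. *Can DART generalize from a dataset that is too small for MT, and how does the required size depend on the number of aggregations?*

In this work, we answer the question with matching upper and lower bounds. Table 1 shows a special case.

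**Table 1.** Samples needed to learn the features, up to logarithmic factors. Feature frequencies are $\rho_a\propto1/a$, the noise is positively correlated across augmentations, the initialization scale is $\sigma_0=\tilde\Theta(1/\sigma)$, and $K\ge1/\sigma_0$.

| Training procedure | $q=3$ | $q=4$ |
|---|---|---|
| MT, or the best single trajectory | $K\sigma^3$ | $K\sigma^4$ |
| One aggregation (a model soup) | $K\sigma^3$ | $K\sigma^4$ |
| DART, two aggregations | $K\sigma^{5/2}$ | $K\sigma^{10/3}$ |
| DART, $R$ aggregations | $K\sigma^{2+1/R}$ | $K\sigma^{3+1/(2^R-1)}$ |
| DART, any number of aggregations | $K\sigma^2$ | $K\sigma^3$ |
| Best branching and averaging procedure | $K\sigma^2$ | $K\sigma^3$ |

Our contributions are as follows.

- We prove a sample complexity barrier for all single trajectories, including adaptive curricula and averages of their iterates.
- We determine the sample complexity of DART for each fixed number of aggregations. For power-law frequencies this gives a strict hierarchy of exponents, attained with a constant aggregation period.
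- With unlimited aggregations, we show that the threshold is set by the mean frequency of the top $\sigma_0$ fraction of the features. For MT it is set by the mean over all features.
- We show that the gain requires correlated noise. With independent noise, MT is already optimal.

## 2. Background: Feature Learning Against Memorization

In the patch model, an example can be fitted through its feature or through its noise. Under the summed loss, a feature present in $n'$ examples leaves an initialization of scale $\sigma_0$ in time about $1/(n'\sigma_0^{q-2})$. A noise patch does so in time about $1/(\sigma^q\sigma_0^{q-2})$. Whichever is faster removes the gradient that drives the other. A feature therefore costs about $\sigma^q$ examples [2, 3]. Comparisons of this kind go back to Allen-Zhu and Li [4], and our estimates within a single branch follow the same pattern.

## 3. Related Works

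### 3.1 Augmentation and feature learning

Cao et al. [3] prove that $\sigma^q$ is the sharp threshold for gradient descent with one feature. Shen et al. [2] show that augmentations which permute the features allow rare features to be learned. They choose these augmentations so that the transformed noise behaves like fresh noise. Our upper bounds for MT are essentially theirs and are included for comparison.

### 3.2 Averaging along a trajectory, or only once

SWA [5] and SWAD [6] average the iterates of one run, and Huang et al. [7] study how such averaging interacts with augmentation. Model soups [8] average several runs once. Lin et al. [9] explain how one such average can outperform an output ensemble under distribution shift. The gains in Table 1 require training again after averaging.

### 3.3 Periodic averaging

DART is an instance of federated averaging [10] in which all clients hold transformed copies of one dataset. Collins et al. [11] show that local updates recover a shared linear representation that distributed gradient descent can miss. The closest work is that of Bao et al. [12]. They construct a federated data model in which a convolutional network learns, through local updates, features that global updates miss. Huang et al. [13] and Jhunjhunwala et al. [14] bound the test error of federated averaging in signal-noise models, and Gu et al. [15] study a drift caused by gradient noise.

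To our knowledge, these works give neither a lower bound against all single trajectories nor matching bounds on the sample size for each number of rounds. The recursion behind our result is a threshold cascade in the sense of Granovetter [16]. Its solution for power laws resembles the grids used for batched bandits [17].

## 4. Training Procedures

Let $D^1,\dots,D^K$ be augmented copies of a dataset of size $n$. As in Proposition 1 of [1], there is one branch per feature, and training is by gradient flow.

A **run** of a network $F$ follows
$$\dot w=-\sum_e\omega_e(t)\,\nabla_w\log\bigl(1+\exp(-y_eF(w,x_e))\bigr),\qquad \omega_e\ge0,\quad\sum_e\omega_e\le n,$$
where $e$ ranges over the $nK$ augmented examples.

A **procedure** is a finite sequence of rounds. In round $r$, finitely many runs start from the current model and last for a time $\lambda_r\ge0$. Their endpoints are then averaged with convex coefficients $\pi_{r,j}$. The weights, durations and coefficients may depend arbitrarily on the data and the initialization.

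The two methods of [1] are special cases.

1. **MT** is a single run with $\omega_e=1/K$.
2. **DART with $R$ aggregations** begins with an MT warm-up of length $\lambda_0\ge0$, followed by $R$ rounds with $K$ branches. Branch $j$ has $\omega_e=1$ on $D^j$ and $\omega_e=0$ elsewhere, and $\pi_{r,j}=1/K$.

Both methods process $nK$ examples per gradient step.

## 5. Theoretical Results

**Preliminaries and Setup:** Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal features, indexed modulo $K$, with frequencies $\rho_1\ge\dots\ge\rho_K$ that sum to one. Example $i\in[n]$ has a label $y_i\in\{\pm1\}$ and a type $k_i$ drawn independently from $\rho$. The network is
$$F(w,x)=\sum_{c=1}^C\bigl[\phi(w_c\cdot x_1)+\phi(w_c\cdot x_2)\bigr],$$
where $\phi$ is odd, $\phi'(z)=\min(|z|,1)^{q-1}$ and $q\ge3$. The filters are initialized independently from $\mathcal N(0,\sigma_0^2I_d)$.

**Data Augmentations:** Augmentation $j$ shifts the features cyclically. The copy $e=(i,j)$ of example $i$ in $D^j$ is
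$$x_e=(y_iv_{k_i+j},\ \zeta_i+\zeta_{i,j}),\qquad \zeta_i\sim\mathcal N\Bigl(0,\tfrac{\tau\sigma^2}{d}I_d\Bigr),\quad\zeta_{i,j}\sim\mathcal N\Bigl(0,\tfrac{(1-\tau)\sigma^2}{d}I_d\Bigr),$$
with all noise vectors independent.

The correlation $\tau\in[0,1]$ is our one addition to the data model. In [1], augmentations are defined only on features, and the noise learned by the branches is then assumed independent. This corresponds to $\tau=0$. An augmentation that preserves a fixed portion of an image's irrelevant content corresponds to $\tau>0$.

**Parameter Regime:** Fix $q$, $\tau$ and a constant $A\ge2$, and let $\sigma\to\infty$. Put
$$p=q-2,\qquad L=\log\sigma,\qquad b=\sigma\sigma_0,\qquad\Lambda=C^2L^3.$$
Here $b$ is the size of a noise pre-activation at initialization. We assume
$$L^2\le C\le L^A,\qquad n,\ K,\ 1/\sigma_0\le\sigma^A,\qquad b\le1/\Lambda,\qquad d\ge\sigma^{A'},$$
where $A'$ is large enough in terms of $q$ and $A$. The total duration $\sum_r\lambda_r$ of a procedure is at most $t_{\max}=\sigma^{qA}$.

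**Notation:** The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$. We write $f\ll g$ if $g/f$ exceeds a sufficiently large fixed power of $L$. Let $\mathrm{err}_k$ be the error on test inputs $(yv_k,\epsilon)$ with fresh noise $\epsilon\sim\mathcal N(0,\sigma^2I_d/d)$.

- Feature $k$ is *learned* if $\mathrm{err}_k=o(1)$, and *at chance* if $\mathrm{err}_k\ge\frac12-o(1)$.
- A procedure *succeeds* if its output learns every feature. It *fails* if all but $o(K)$ features are at chance.
- A class of procedures has *sample complexity* $N$ if some member succeeds when $n\gg N$ and every member fails when $n\ll N$.

**Propositions:** All statements hold on one event of probability $1-o(1)$, simultaneously for all procedures. The proofs are in Appendix A.

**Proposition 1 (single trajectories).** *Let $\tau>0$. In any single run, all but $\tilde O(n/\sigma^q)$ features are at chance for every iterate and every convex combination of iterates. MT succeeds if $n\gg K\sigma^q$. Hence single runs have sample complexity $K\sigma^q$.*

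For $x\in(0,1]$, write $\rho(x)=\rho_{\lceil Kx\rceil}$. For $\theta\in[\sigma_0,1]$, define the effective frequency
$$M_R(\theta)=\max_{\sigma_0=x_0\le x_1\le\dots\le x_R=\theta}\ \ \min_{1\le r\le R}\ \rho(x_r)\Bigl(\frac{x_{r-1}}{\sigma_0}\Bigr)^{p}.\tag{1}$$
The maximum exists because $\rho(\cdot)$ is upper semicontinuous.

**Proposition 2 ($R$ aggregations).** *Let $\tau>0$.*

*(a) If $R\le\lceil L\rceil$ and $nM_R(\Lambda b)\gg\sigma^q$, then DART with $R$ aggregations, a suitable constant period and no warm-up succeeds.*

*(b) If $R$ is fixed, $nM_R(b/\Lambda)\ll\sigma^q$ and $n\ll K\sigma^q$, then DART with $R$ aggregations fails for every warm-up and every choice of periods.*

The two arguments of $M_R$ differ only by logarithmic factors. The last condition in (b) excludes the case where MT alone suffices.

**Corollary 2.1 (a hierarchy of exponents).** *Let $\tau>0$, $K\ge1/\sigma_0$ and $\rho_a\propto a^{-\alpha}$, with $\alpha\in(0,1]$ fixed. Put $\beta=(q-2)/\alpha$ and $s_R=1+\beta+\dots+\beta^{R-1}$.*

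*(a) For each fixed $R\ge1$, DART with $R$ aggregations has sample complexity*
$$K\sigma^q\bigl(\sigma_0\,\sigma^{1/s_R}\bigr)^{\alpha}.$$

*(b) If $n\gg K\sigma^q\sigma_0^\alpha$, DART succeeds with $O(\log\log\sigma)$ aggregations when $\beta>1$, and with $\lceil\log\sigma\rceil$ aggregations when $\beta=1$.*

*(c) Let $b=\tilde\Theta(1)$ and $n\ll K\sigma^q$. Then the ensemble that averages the logits of the $K$ branches, in place of the first aggregation, fails.*

**Proposition 3 (unlimited aggregations).** *Let $\tau>0$, $m=\lceil K\sigma_0\rceil$ and $\bar\rho=(\rho_1+\dots+\rho_m)/m$.*

*(a) DART with any number of aggregations has sample complexity $\sigma^q/\bar\rho$.*

*(b) Every procedure leaves all but $\tilde O\bigl(n/(\sigma_0\sigma^q)\bigr)$ features at chance. In particular, if $\rho_a\propto1/a$ and $K\ge1/\sigma_0$, then DART attains the sample complexity $K\sigma_0\sigma^q$ of the class of all procedures.*

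**Proposition 4 (independent noise).** *Let $\tau=0$. MT succeeds if $n\gg\sigma^q$. If $n\ll\sigma^q$, every procedure leaves every feature at chance.*

## 6. Analysis of the Theoretical Results

### 6.1 Why repetition saves data

Informally, each example supplies a limited amount of gradient before its noise is memorized. A single run has to divide this amount among $K$ features. Branching lets every branch spend the full amount, while the averaged model is charged only the mean.

Averaging also dilutes the progress on features, but this progress is superlinear. In about the time it takes to double, a feature grows to order one. If this happens in a fraction $x$ of the branches, the averaged feature has size about $x$, which can far exceed $\sigma_0$.

In the next round, all branches start from $x$. The frequency that a branch needs in order to learn the feature drops by a factor $(x/\sigma_0)^{q-2}$, so more branches learn it. Equation (1) describes this cascade. It ends when the feature exceeds the test noise level $b$.

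### 6.2 Which diversity helps

The branches must differ in their features: for uniform $\rho$, Proposition 3 returns the threshold of MT. They must also share noise. Independent noise lowers the sample complexity to $\sigma^q$, but by Proposition 4 MT receives all of this benefit. Under the independence assumption of [1], a delay in memorization therefore cannot give DART more than a polylogarithmic advantage in sample size.

### 6.3 In-domain error

Success implies error $o(1)$ under any test frequencies. For power laws with $\alpha<1$, any $o(K)$ features have total frequency $o(1)$, so failure implies in-domain error at least $\frac12-o(1)$.

For MT or DART with a schedule fixed in advance, the same conclusion holds with high probability for every $\rho$. Indeed, rotating the features cyclically and relabelling the branches preserves the law of training, so all the $\mathrm{err}_k$ have the same distribution. In the setting of Corollary 2.1, there is thus a polynomially wide range of sample sizes in which $R$ aggregations give chance accuracy and $R+1$ give almost perfect accuracy.

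## 7. Conclusion

In the patch model with correlated noise, repeated aggregation can replace training data, and we have determined the rate of exchange up to logarithmic factors. The results concern gradient flow without weight decay, in high dimension, with one branch per feature. The lower bounds apply to the procedures of Section 4 at a given initialization scale. They are not information-theoretic, and they do not cover extrapolating merges or independently initialized branches. We have not tested whether this mechanism accounts for the gains that [1] reports with a few branches on real images.

## Appendix A. Proofs of the Theoretical Results

Throughout, $\sigma$ is sufficiently large. Put $\delta=\sigma_0^q\sigma^{-2A}$ and $\eta=\delta/t_{\max}$.

### A.1 Initialization and dynamics

The *atoms* are the features $v_k$ and the noise atoms $y_i\zeta_i$ (if $\tau>0$) and $y_i\zeta_{i,j}$ (if $\tau<1$). Write $u\in e$ if $u$ is one of the at most three atoms of example $e$. Set
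$$z_{u,c}=w_c\cdot u,\qquad g_{k,c}=w_c\cdot v_k,\qquad h_{e,c}=\sum_{\text{noise }u\in e}z_{u,c}.$$
Let $n_a$ be the number of original examples of type $a$. The following hold with probability $1-o(1)$.

- **(G1)** For every $a$, $\ n\rho_a/2-L^2\le n_a\le2n\rho_a+L^2$.
- **(G2)** Noise atoms satisfy $\Omega(\sigma^2)\le\|u\|^2\le2\sigma^2$. Distinct atoms satisfy $|u\cdot u'|\le\eta/(3n)$.
- **(G3)** Initially $|g_{k,c}|\le L\sigma_0$, and $|z_{u,c}|\le Lb$ for noise atoms.
- **(G4)** Each example has a channel on which all its noise atoms initially satisfy $z_{u,c}\ge b$.
- **(G5)** Each feature $k$ has a channel $c_k$ such that initially $g_{k,c_k}\ge\sigma_0$ and $g_{k,c_k}>g_{k,c}+2\delta$ for all $c\ne c_k$.
- **(G6)** The singular values of the $d\times C$ matrix $w(0)$ lie in $[\sigma_0\sqrt d/2,\ 2\sigma_0\sqrt d]$.

Items (G1)–(G3) and (G6) follow from Chernoff and Gaussian concentration bounds, with a union bound over polynomially many events. Given atoms satisfying (G2), the channels are independent, and each meets the threshold in (G4) or (G5) with probability bounded below. So $C\ge L^2$ channels suffice. The gap in (G5) fails with probability $O(KC^2\delta/\sigma_0)=o(1)$. We work on this event from now on.

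Since $\phi$ is odd, an example $e\ni v_k$ has margin $y_eF(w,x_e)=\sum_c[\phi(g_{k,c})+\phi(h_{e,c})]$. Put
$$\ell_e=\frac1{1+\exp(y_eF(w,x_e))},\qquad f_u=\sum_{e\ni u}\omega_e\ell_e.$$
By (G2), for features and for noise atoms $u$,
$$\dot g_{k,c}=f_{v_k}\phi'(g_{k,c})\pm\eta,\qquad\dot z_{u,c}=\|u\|^2\sum_{e\ni u}\omega_e\ell_e\phi'(h_{e,c})\pm\eta,\tag{2}$$
where $\pm\eta$ denotes a term of absolute value at most $\eta$.

The *dose* of an atom in a run is $S_u=\int f_u\,dt$. Its *total dose* in a procedure is $\bar S_u=\sum_{r,j}\pi_{r,j}S_u^{r,j}$, where $S_u^{r,j}$ is its dose in run $j$ of round $r$.

**Lemma 1 (range).** *In every procedure, each coordinate $z_{u,c}$ stays at or above its initial value minus $\delta$, and below $B:=(qA+A+3)L$.*

*Proof.* The main terms in (2) are nonnegative, so coordinates decrease at rate at most $\eta$. Averaging preserves the resulting lower bound. Hence every pre-activation is at least $-3Lb$, and the negative terms of any margin sum to at least $-2C(3Lb)^q\ge-1$.

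Suppose $z_{u,c}\ge B-1$. In every example containing $u$, the corresponding pre-activation is at least $B-2$, so the margin is at least $B-4$. Then $\dot z_{u,c}\le2\sigma^2n\exp(4-B)+\eta$. Over time $t_{\max}$ this adds less than $1$, and averaging cannot increase the maximum over runs. ∎

### A.2 A budget that survives averaging

The *memory atom* of $e=(i,j)$ is $y_i\zeta_i$ if $\tau>0$, and $y_i\zeta_{i,j}$ if $\tau=0$.

**Lemma 2 (budget).** *There is $T=O\bigl(C/(\sigma^q\sigma_0^p)\bigr)$ such that, in every procedure, each memory atom $u$ satisfies $\bar S_u\le T$, and $S_u\le T$ in each individual run.*

*Proof.* Let $\psi(z)=\int_{b/2}^z dx/\phi'(x)$. On $[b/2,B]$ this function is concave and satisfies $0\le\psi\le(2/b)^p+B=O(b^{-p})$.

Let $\mathcal C$ be the set of channels with $z_{u,c}(0)\ge b$, and put $\Psi(w)=\sum_{c\in\mathcal C}\psi(z_{u,c})$. By Lemma 1, these coordinates stay in $[b/2,B]$, so $0\le\Psi\le O(Cb^{-p})$.

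For each $e\ni u$, the channel given by (G4) lies in $\mathcal C$. On it, all noise atoms of $e$ keep positive coordinates. Thus $h_{e,c}\ge z_{u,c}>0$ and $\phi'(h_{e,c})/\phi'(z_{u,c})\ge1$. Dropping the other nonnegative terms of (2) gives
$$\dot\Psi\ge\|u\|^2f_u-C\eta(2/b)^{q-1}.$$
The last term integrates to at most $C$ over time $t_{\max}$. Integrating over one run gives $\|u\|^2S_u=O(Cb^{-p})$.

By concavity, the value of $\Psi$ after an aggregation is at least the $\pi$-weighted mean of its values at the endpoints. Summing over rounds gives $\|u\|^2\bar S_u=O(Cb^{-p})$. Finally, $\sigma^2b^p=\sigma^q\sigma_0^p$. ∎

Call a run *slow for $k$ at level $X$* if $S_{v_k}X^p\le2^{-q}$.

**Lemma 3 (growth).** *Let $L\sigma_0\le X\le B$. Suppose a run of length $\lambda$ starts with $\max_cg_{k,c}\le X$, and write $S=S_{v_k}$.*

*(a) If the run is slow at level $X$, each $g_{k,c}$ stays below $2X$ and increases by at most $2^qX^{p+1}S+\eta\lambda$.*

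*(b) In all cases, each $g_{k,c}$ increases by at most $2^{q+1}BX^pS+\eta\lambda$.*

*Proof.* Lemma 1 gives $g_{k,c}\ge-2X$. While $g_{k,c}\le2X$, we have $\dot g_{k,c}\le(2X)^{p+1}f_{v_k}+\eta$. In a slow run this integrates to at most $X/2+\delta<X$. This proves (a), and also (b) for slow runs. In any other run, Lemma 1 bounds the increase by $2B\le2^{q+1}BX^pS$. ∎

### A.3 Test error

**Lemma 4.** *Consider a convex combination of the logits of models, each of which is a convex combination of iterates of a procedure. Let $\Phi_k$ be the corresponding combination of their values $\sum_c\phi(g_{k,c})$. Feature $k$ is at chance if $\Phi_k\le(b/L)^q$, and learned if $\Phi_k\ge2C(Lb)^q$.*

*In particular, for one model, feature $k$ is at chance if $\max_cg_{k,c}\le b/(CL)$, and learned if $\max_cg_{k,c}\ge2CLb$.*

*Proof.* Let $\xi=y\epsilon$ be the signed test noise. Since $\|\dot w_c\|\le4\sigma n$, each model satisfies
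$$\mathbb E\,|(w_c-w_c(0))\cdot\xi|\le4\sigma^2nt_{\max}/\sqrt d\le\delta^2.$$
The function $\phi$ is $1$-Lipschitz. By Markov's inequality, with probability at least $1-C\delta$ the test margin is $\Phi_k+N\pm\delta$, where
$$N=\sum_c\phi(Z_c),\qquad Z_c=w_c(0)\cdot\xi.$$
By (G6), the covariance of the centered Gaussian vector $Z$ has eigenvalues in $[b^2/4,4b^2]$. Hence $|N|\le C(Lb)^q$ with probability $1-o(1)$. This proves the claim about learning.

Given the other coordinates, $Z_1$ is Gaussian with variance at least $b^2/4$. For $t\le1/q$, the preimage under $\phi$ of an interval of length $2t$ has length at most $2(qt)^{1/q}$, because $\phi'$ is even and nondecreasing in $|z|$. Taking $t=2(b/L)^q$ gives $\mathbb P(|N|\le t)=O(1/L)$. Since $N$ is symmetric and $\delta\le(b/L)^q$, the claim about chance follows.

For one model, $\max_cg_{k,c}\le b/(CL)$ gives $\Phi_k\le(b/L)^q$. All $g_{k,c}$ exceed $-Lb$, so $\max_cg_{k,c}\ge2CLb$ gives $\Phi_k\ge((2C)^q-C)(Lb)^q/q\ge2C(Lb)^q$. ∎

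### A.4 Learning before memorization

Put $T_0=1/\bigl(16\sigma^2(4Lb)^p\bigr)=\tilde\Theta\bigl(1/(\sigma^q\sigma_0^p)\bigr)$. Note that $KT_0\le t_{\max}$.

**Lemma 5.** *Suppose that $\sum_{e\ni u}\omega_e\le\bar\omega$ for all noise atoms in all runs of a procedure, and that its duration is at most $T_0/\bar\omega$. Consider a run in which $\sum_{e\ni v_k}\omega_e\ge W\ge1/K$ throughout. If it starts with $g_{k,c_k}\ge x>0$, then it attains $g_{k,c_k}\ge1/C$ within time $8/(Wx^p)$, provided that it lasts this long.*

*Proof.* While all noise coordinates have absolute value at most $2Lb$, they grow at rate at most $2\sigma^2\bar\omega(4Lb)^{p+1}+\eta$. The total growth is at most $Lb/2+\delta$, so by (G3) and Lemma 1 they never leave this range. The noise therefore contributes at most $C(4Lb)^q\le1/2$ to any margin.

Write $g=g_{k,c_k}$. For $c\ne c_k$, the gap $g-\max(g_{k,c},0)$ starts above $2\delta$. While it is positive, it decreases at rate at most $2\eta$, by (2) and the monotonicity of $\phi'$ on $[0,\infty)$. The gap is concave in $w$, so averaging preserves lower bounds on it. Hence $c_k$ remains the largest channel.

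As long as $g\le1/C$, every example containing $v_k$ thus has margin at most $1$, and so $\ell_e\ge1/4$. Since $g\ge\sigma_0/2$ and $\eta\le(\sigma_0/2)^{q-1}/(8K)$, we obtain $\dot g\ge Wg^{p+1}/8$. Integrating proves the claim. ∎

**Lemma 6 (cascade).** *Let $a_1,\dots,a_R\in[K]$ satisfy $n\rho_{a_r}\ge4L^2$. Let $x_0=\sigma_0$ and $x_1,\dots,x_R\in[\sigma_0,1]$ satisfy $x_r\le x_{r-1}+a_r/K$ and $x_R\ge\Lambda b$. Then DART without warm-up succeeds if*
$$\lambda_r\ge\frac{32(4C)^p}{n\rho_{a_r}x_{r-1}^p}\quad\text{for all }r,\qquad\text{and}\qquad\sum_r\lambda_r\le T_0.$$

*Proof.* Fix $k$, write $g=g_{k,c_k}$, and let $t_r$ be the time of aggregation $r$. We show by induction that after this aggregation
$$g\ge\frac{x_r}{2C}-\eta t_r\ge\frac{x_r}{4C}.$$
For $r=0$ this follows from (G5).

In branch $k-a$, the feature $v_k$ is carried by the $n_a$ examples of type $a$. For $a\le a_r$, (G1) gives $n_a\ge n\rho_{a_r}/4$. By Lemma 5 with $\bar\omega=1$, these $a_r$ branches attain $g\ge1/C$ during round $r$. They therefore end it with
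$$g\ge\frac1C-\eta\lambda_r\ge\frac{x_{r-1}+1}{2C}-\eta t_r.$$
The other branches end with $g\ge x_{r-1}/(2C)-\eta t_r$. The average is at least $(x_{r-1}+a_r/K)/(2C)-\eta t_r$, which completes the induction.

At the end, $g\ge\Lambda b/(4C)\ge2CLb$, and Lemma 4 applies. ∎

### A.5 Single trajectories

In the remaining proofs, put $X_*=2L\sigma_0$. Then
$$X_*^pT=\tilde O(\sigma^{-q}),\qquad2X_*\le b/(CL).$$
If $\tau>0$, there are $n$ memory atoms. Each example contains exactly one feature and one memory atom, so Lemma 2 gives
$$\sum_k\bar S_{v_k}=\sum_i\bar S_{y_i\zeta_i}\le nT.\tag{3}$$

**Proof of Proposition 1.** By (3), a single run is slow at level $X_*$ for all but $2^qX_*^pnT=\tilde O(n/\sigma^q)$ features. For each feature for which it is slow, Lemma 3 gives $\max_cg_{k,c}\le2X_*$ at all times. This bound passes to convex combinations of iterates, and Lemma 4 shows that the feature is at chance.

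For MT of duration $T_0$, apply Lemma 5 with $\bar\omega=1$, $W=n/K$ and $x=\sigma_0$. If $n\gg K\sigma^q$, then $8K/(n\sigma_0^p)\le T_0$. Every feature thus ends with $g_{k,c_k}\ge1/C-\delta\ge2CLb$ and is learned. ∎

### A.6 A given number of aggregations

**Proof of Proposition 2.** (a) Let $M=M_R(\Lambda b)$, take a maximizing sequence in (1), and set $a_r=\lceil Kx_r\rceil$. Then $\rho_{a_r}x_{r-1}^p\ge M\sigma_0^p$, and so $n\rho_{a_r}\ge nM/(\Lambda\sigma)^p\ge4L^2$. Choose the constant period
$$\lambda=\frac{32(4C)^p}{nM\sigma_0^p}.$$
Since $nM\gg\sigma^q$ and $R\le\lceil L\rceil$, we have $R\lambda\le T_0$. Lemma 6 applies.

(b) Let $\theta=b/\Lambda$ and $M=M_R(\theta)$. Define $x_0=\sigma_0$ and
$$x_{r+1}=\max\Bigl\{x_r,\ \tfrac1K\,\#\{a:\rho_a(x_r/\sigma_0)^p>M\}\Bigr\}.$$

We first show that $x_R<\theta$. Otherwise, let $r_*\le R$ be the first index with $x_{r_*}\ge\theta$. The sequence is constant once it stalls, so it increases strictly up to $r_*$. Hence $\rho(x_r)(x_{r-1}/\sigma_0)^p>M$ for $r\le r_*$. As $\rho$ is nonincreasing, the truncated sequence $\min(x_r,\theta)$ satisfies this strict inequality for every $r\le R$. This contradicts (1).

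By the proof of Proposition 1, all but $o(K)$ features end the warm-up with $\max_cg_{k,c}\le2X_*\le B\sigma_0$. Fix such a feature. We show by induction that after aggregation $r$,
$$\max_cg_{k,c}\le X_r:=3^rBx_r.$$
In round $r+1$, Lemma 2 bounds the dose of $v_k$ in branch $k-a$ by $n_aT$, however long the round is. If $\rho_a(x_r/\sigma_0)^p\le M$, then (G1) and $x_r\le b$ give
$$n_aTX_r^p\le\tilde O(\sigma^{-q})\,\bigl(2nM+L^2\sigma^{q-2}\bigr)\le2^{-q}.$$
Such a branch is slow and ends below $2X_r$, by Lemma 3. The remaining branches form a fraction at most $x_{r+1}$ and end below $B$, by Lemma 1. The average is at most $2X_r+Bx_{r+1}\le X_{r+1}$.

Finally, $X_R<3^RBb/\Lambda\le b/(CL)$, so the feature is at chance. ∎

**Proof of Corollary 2.1.** We have $\sum_{a\le K}a^{-\alpha}=\tilde\Theta(K^{1-\alpha})$ and $K\sigma_0\ge1$. Thus $\rho(x)=\tilde\Theta(x^{-\alpha}/K)$ uniformly on $[\sigma_0,1]$. With $u_r=\log(x_r/\sigma_0)$, the minimum in (1) equals
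$$\tilde\Theta\bigl(K^{-1}\sigma_0^{-\alpha}\bigr)\exp\Bigl(-\alpha\max_r\,(u_r-\beta u_{r-1})\Bigr).$$
Since $u_0=0$,
$$u_R=\sum_{r=1}^R\beta^{R-r}(u_r-\beta u_{r-1})\le s_R\max_r\,(u_r-\beta u_{r-1}).$$
Equality holds for the increasing sequence $u_r=s_ru_R/s_R$, where $s_0=0$. Therefore, uniformly in $R$,
$$M_R(\theta)=\tilde\Theta\Bigl(K^{-1}\sigma_0^{-\alpha}(\theta/\sigma_0)^{-\alpha/s_R}\Bigr).$$

(a) For $\theta=\Lambda^{\pm1}b$ we have $\theta/\sigma_0=\tilde\Theta(\sigma)$. The stated threshold is at most $K\sigma^q$, since $\sigma_0\sigma^{1/s_R}\le b\le1$. Both parts of Proposition 2 now apply.

(b) Apply Proposition 2(a) with the least $R$ such that $s_R\ge L$. For this $R$, $\sigma^{1/s_R}=O(1)$.

(c) Let $\theta=(b/\Lambda)^q=\tilde\Theta(1)$, so that $n\rho(\theta)\ll\sigma^q$. As before, all but $o(K)$ features end the warm-up below $B\sigma_0$. For such a feature, (G1) and Lemma 2 show that each branch $k-a$ with $a\ge\lceil K\theta\rceil$ is slow at level $B\sigma_0$. The other branches form a fraction less than $\theta$. Hence
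$$\Phi_k\le C(2B\sigma_0)^q+CB\theta\le(b/L)^q,$$
and Lemma 4 applies. ∎

### A.7 Unlimited aggregations

**Proof of Proposition 3.** *(a), upper bound.* Suppose $n\bar\rho\gg\sigma^q$. Choose $a\le m$ maximizing $a\rho_a$. Then $m\bar\rho\le a\rho_a(1+\log m)$, and in particular $n\rho_a\ge4L^2$.

Take $a_r=a$ and $x_r=\min(1,\sigma_0+ra/K)$, and stop at the first $R$ with $x_R\ge\Lambda b$. Since $p\ge1$,
$$\sum_{r=0}^{R-1}x_r^{-p}\le\sigma_0^{-p}+\frac Ka\int_{\sigma_0}^1x^{-p}\,dx\le\sigma_0^{-p}\Bigl(1+\frac{K\sigma_0}{a}\log\frac1{\sigma_0}\Bigr)=\tilde O\Bigl(\frac{m}{a\sigma_0^p}\Bigr).$$
The periods required by Lemma 6 therefore sum to $\tilde O\bigl(1/(n\bar\rho\sigma_0^p)\bigr)\le T_0$, and DART succeeds.

*(a), lower bound.* Suppose $n\bar\rho\ll\sigma^q$, and put $\nu=2n\bar\rho+L^2\ll\sigma^q$. Since $\bar\rho\ge\max(\rho_m,1/K)$, (G1) gives
$$n_a\le\nu\ \ (a\ge m),\qquad n\le K\nu,\qquad\sum_{a<m}n_a\le2K\sigma_0\nu.\tag{4}$$
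For the last inequality, the sum is empty if $m=1$, and otherwise $m\le2K\sigma_0$.

For $r\ge1$, let $S^r_{k,a}$ be the dose of $v_k$ in branch $k-a$ of round $r$. For the warm-up, put $S^0_{k,a}=\int\sum_{i:k_i=a}\ell_{(i,k-a)}\,dt$, so that the warm-up dose of $v_k$ is $K^{-1}\sum_aS^0_{k,a}$. Summing Lemma 2 over the examples of type $a$ gives
$$S^r_{k,a}\le n_aT\ \ (r\ge1),\qquad\frac1K\sum_k\sum_{r\ge0}S^r_{k,a}\le n_aT.\tag{5}$$
By (4) and (5), every branch $k-a$ with $a\ge m$ is slow for $k$ at level $X_*$, in every round.

Put $\gamma_a=2^qX_*$ for $a\ge m$ and $\gamma_a=2^{q+1}B$ for $a<m$, and define
$$\Delta_k=\frac{X_*^p}{K}\sum_a\gamma_a\sum_{r\ge0}S^r_{k,a}.$$
Suppose $\Delta_k\le X_*/4$. Since every $\gamma_a\ge2^qX_*$, the warm-up is also slow for $k$. Apply Lemma 3(a) to the warm-up and to the branches with $a\ge m$, and Lemma 3(b) to the other branches. Induction over the rounds shows that at the end of each round,
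$$\max_cg_{k,c}\le L\sigma_0+\Delta_k+\delta\le X_*.\tag{6}$$
So feature $k$ is at chance. By (4) and (5),
$$\frac1K\sum_k\Delta_k\le\frac{X_*^pT}{K}\sum_a\gamma_an_a\le X_*^pT\nu\,\bigl(2^qX_*+2^{q+2}B\sigma_0\bigr)=o(X_*).$$
Hence $\Delta_k\le X_*/4$ for all but $o(K)$ features.

*(b)* For an arbitrary procedure, put $\Delta_k=2^{q+1}BX_*^p\bar S_{v_k}$. If $\Delta_k\le X_*/4$, Lemma 3(b) and induction again give (6). By (3), the number of remaining features is at most
$$\frac4{X_*}\sum_k\Delta_k=\tilde O\Bigl(\frac{n}{\sigma_0\sigma^q}\Bigr).$$
This is $o(K)$ when $n\ll K\sigma_0\sigma^q$. If $\rho_a\propto1/a$ and $K\sigma_0\ge1$, then $\bar\rho=\tilde\Theta(1/(K\sigma_0))$, so part (a) matches this bound. ∎

### A.8 Independent noise

**Proof of Proposition 4.** When $\tau=0$, each noise atom has weight $1/K$ under MT. Apply Lemma 5 with $\bar\omega=1/K$, $W=n/K$ and duration $KT_0$. If $n\gg\sigma^q$, then $8K/(n\sigma_0^p)\le KT_0$, so every feature is learned.

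For the converse, each feature lies in exactly $n$ augmented examples, and each of these has its own memory atom. Lemma 2 gives $\bar S_{v_k}\le nT$, and $S_{v_k}\le nT$ in every run. If $n\ll\sigma^q$, every run is therefore slow for every feature at level $X_*$. By Lemma 3(a) and induction over the rounds,
$$\max_cg_{k,c}\le L\sigma_0+2^qX_*^{p+1}nT+\delta\le X_*$$
at the end of each round. By Lemma 4, every feature is at chance. ∎
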